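# Projection Learning with Dissent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant's projection learning combines concepts that are learned separately in overlapping contexts, provided that the concepts agree wherever the contexts overlap. The extent to which this proviso can be weakened is determined. Suppose that the components are learnable with $M$ mistakes, and that on each example a fraction $\varepsilon$ of the applicable ones may dissent. An algorithm is given that retains attribute-efficiency and multiplies the computation by essentially $2^{O(\varepsilon M)}$. Conversely, every efficiently computable family of $2^\ell$ functions can be embedded in such a structure with $\varepsilon M=O(\ell)$. Hence, if exponentially secure pseudorandom functions exist, the rate of dissent tolerable in polynomial time on $n$ variables is $\Theta((\log n)/M)$. For a fixed number of components there is no tolerance at all. Every combining rule, total or partial, either reduces to projection learning or can express arbitrary circuits in terms of efficiently learnable concepts.

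**Keywords:** computational learning, attribute-efficient learning, projective disjunctions, closure properties, list decoding

## 1. Introduction

A system that acquires a complex concept in pieces has to decide, after each error, which piece was at fault. The label of an example describes the whole concept, and usually does not say what any one piece should have done. It is therefore of interest to know which ways of assembling learnable pieces yield a learnable whole.

Valiant (1999) found one that works for arbitrary pieces. Each piece applies in a context, called a projection, and the concept is the disjunction of the pieces that apply. Suppose that there are $m$ pieces, each learnable with $M$ mistakes, and that their contexts are hidden among $r$ candidates. His algorithm then makes $O(m(M+\log r))$ mistakes. The essential hypothesis is that every applicable piece agrees with the concept on every example.

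Exact agreement is a strong demand, and one might expect an overwhelming majority to serve as well. The question we ask is how much dissent projection learning can tolerate, and whether some different constraint could take the place of agreement.

Later work has kept the constraint in its exact form. Sloan, Szörényi and Turán (2008) studied the structure and revision of projective DNF. Essentially the same condition appears as group-realizability in multi-group learning (Tosh & Hsu, 2022; Ardeshir et al., 2026). If computation is free then no constraint is needed, since every fixed combining rule preserves mistake-bounded learnability (Alon et al., 2020). For polynomial time there are closure theorems for learners that use examples of only one sign (Kearns et al., 1987), and hardness results for intersections of a growing number of halfspaces (Klivans & Sherstov, 2009; Tiegel, 2024). The latter do not concern pieces that nearly all agree.

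Our first purpose is to give a quantitative answer. Section 4 shows that dissent at any rate $\varepsilon\le 1/16$ leaves Valiant's mistake bound essentially intact, and costs a factor $2^{O(\varepsilon M)}$ in computation. Section 5 shows that this factor is the cost of exhaustive search. An arbitrary family of functions with $\ell$-bit names can be embedded in such a structure with $\varepsilon M=O(\ell)$.

Our second purpose is to prove a converse to Valiant's theorem. Section 6 considers all rules for combining a fixed number of concepts, under all possible promises about their joint values. If in each context the rule is determined by a single concept, then it is an instance of projection learning. Every other rule can express arbitrary circuits. In particular, one dissenter among any fixed number of pieces is already too many.

These embeddings are unconditional. Cryptographic assumptions enter only when we conclude that the embedded functions are hard to learn.

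## 2. Concept classes

Let $X_n=\{0,1\}^n$. Let $C$ be a class of Boolean concepts, and $R$ a set of $r$ efficiently computable Boolean functions, called *projections*. We consider disjunctions

$$c=\rho_1c_1\vee\cdots\vee\rho_mc_m,\qquad \rho_i\in R,\ c_i\in C,$$

where the $\rho_i$ need not be distinct. An index $i$ is *active* at $x$ if $\rho_i(x)=1$. It *dissents* at $x$ if it is active and $c_i(x)\ne c(x)$.

The disjunction is *$\varepsilon$-projective over $(C,R)$* if at every $x$ at most a fraction $\varepsilon$ of the active indices dissent. The case $\varepsilon=0$ gives Valiant's projective disjunctions, while $\varepsilon=1-1/m$ imposes no constraint. As in his paper, the examples may be confined to a subdomain, and the condition is then required only there. Our positive results hold for all subdomains, and our negative results hold on the whole cube.

An *indexed family* $F$ consists of functions $f_s:X_n\to\{0,1\}$, for $s\in\{0,1\}^\ell$, such that $\ell=\ell(n)$ and $f_s(x)$ are computable in time polynomial in $n$. We assume that $\log_2 n\le\ell\le n$. For example, $s$ may describe a circuit, with dummy inputs added to make $\ell\le n$.

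Our constructions use a public random string $\sigma$, called a *table*, whose length is a fixed polynomial in $n$. It lists the coefficients of a random polynomial of degree less than $k$ over a sufficiently large field of characteristic two. The values of this polynomial at any $k$ points are independent and uniform. A table therefore supplies exponentially many $k$-wise independent signs, or bits with mean $2^{-j}$, each computable in polynomial time.

We place the table in the example. Define

$$f_s^\sigma(y,x)=\begin{cases}f_s(x)&\text{if } y=\sigma,\\ 0&\text{otherwise.}\end{cases}$$

A class *embeds* $F$ if, for all large $n$ and all but a fraction $2^{-n}$ of the tables $\sigma$, it contains $f_s^\sigma$ for every $s$. A learner for such a class yields a learner for $F$: one draws $\sigma$ at random and prefixes it to every example.

## 3. Mistake-bounded learning

We use the online model of Littlestone (1988). A learner predicts the label of each example and is then told the true label. It is *efficient* if its number of mistakes and its time per example are polynomial in the number of variables, and in $m$ and $r$ where these occur. Learners for the components will be deterministic. Learners for composed classes may be randomized, and must then meet their mistake bound with probability at least $2/3$.

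To *feed* an example to a copy of a learner is to let it update on that example. A copy can be asked for a prediction without being fed. A copy that has been fed false labels is held to its usual time bound, and may predict arbitrarily.

The components in our negative results are learnable because enough examples of one kind reveal their names. Concepts that disclose a key through their examples were used, for another purpose, by Decatur, Goldreich and Ron (1999) and Servedio (2000).

**Lemma 3.1.** *Let $K$ and $L$ be polynomially bounded. Suppose that each $c\in C$ has a table $\sigma$, a name, and two bits $b,b'$, such that:*

1. *$c$ can be evaluated in polynomial time from $\sigma$ and its name;*
2. *$c(y,x)=b$ whenever $y\ne\sigma$;*
3. *a fixed polynomial time procedure, given $\sigma$ and any $K$ distinct points $x$ with $c(\sigma,x)\neq b'$, lists at most $L$ names, including that of $c$.*

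*Then $C$ is efficiently learnable with $O(K+\log L)$ mistakes.*

**Proof:** Suppose first that $b$ and $b'$ are known. Predict $b$ until the first mistake, which reveals $\sigma$. From then on predict $b$ when $y\ne\sigma$. When $y=\sigma$ predict $b'$, except at points where this has already proved wrong. After $K$ further mistakes run the procedure, and thereafter follow the majority of the listed concepts that are consistent with the data. Each later mistake at least halves their number, so there are at most $1+K+\log_2L$ mistakes in all.

If $b$ and $b'$ are unknown, try the four possibilities in turn, abandoning each when it exceeds this bound or its time allowance. □

We note that a nonconstant concept of this form depends on every bit of $y$, and that our tables will be longer than $K+\log L$. If the two constant functions are tried first, the number of mistakes is at most linear in the number of relevant variables. These classes are therefore also learnable attribute-efficiently.

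## 4. A tolerant projection learning algorithm

Let $A$ learn $C$ with mistake bound $M\geq1$. Valiant's Algorithm Y runs one copy of $A$ for each projection, and a single dissent may ruin that copy. We shall run many copies and feed each a random selection of its errors, so that some copy escapes all the false labels. Repeating a learner until one run is free of noise is a device of Kearns and Li (1993). The copies are combined as specialists (Blum, 1997; Freund et al., 1997), with a threshold as in Winnow (Littlestone, 1988).

Given $m$, $\varepsilon$ and a failure probability $\delta\le 1/3$, put

$$N=\left\lceil 2^{64\varepsilon M+1}\ln(5m^2/\delta)\right\rceil,\qquad \theta=5mrN.$$

Let $B$ be the least multiple of $8$ such that $B\ge32M$ and $2^{B/6}\ge3mB\theta$, and let $p=16M/B$. Then $p\le1/2$ and $B=O(M+\log(mr/\delta))$.

Each projection passes through at most $5m$ *epochs*, and each epoch has $N$ fresh copies of $A$. There are thus $\theta$ copies in all, though none need be created before its epoch begins.

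**Algorithm Z.**

Give every copy weight $1$, and start the first epoch of every $\rho\in R$. For each example $x$:

1. Call a copy *awake* if it belongs to the current epoch of some $\rho$ with $\rho(x)=1$. Let $W_b$ be the total weight of the awake copies that predict $b$.
2. Predict $1$ if and only if $W_1-W_0>\theta$. If this is correct, change nothing and go to the next example.
3. Multiply the weight of each awake copy by $3/2$ if it was right, and by $1/2$ if it was wrong.
4. Feed $(x,c(x))$ to each awake copy that was wrong, independently with probability $p$.
5. For each $\rho$ with $\rho(x)=1$, charge the mistake to the current epoch of $\rho$. An epoch with $B$ charges is *complete*, and the next one begins.

**Theorem 4.1.** *Let $0\le\varepsilon\le1/16$. On any $\varepsilon$-projective disjunction of $m$ terms over $(C,R)$, with probability at least $1-\delta$, Algorithm Z makes fewer than*

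$$4mB=O\big(m(M+\log(mr/\delta))\big)$$

*mistakes. It makes $O(2^{64\varepsilon M}\,r\log(m/\delta))$ calls of $A$ per example.*

**Proof:** The bound on the calls is immediate. We consider the run up to its $5mB$-th mistake, if there is one. Until then no projection runs out of epochs. Let $fp$ and $fn$ count the false positives and false negatives.

The total weight of all $\theta$ copies is initially $\theta$. A false negative changes it by $(W_1-W_0)/2\le\theta/2$. A false positive changes it by $(W_0-W_1)/2<-\theta/2$. Since the weights stay positive,

$$fp\le fn+1,\qquad\text{and no weight ever exceeds } 3mB\theta. \tag{1}$$

We claim that the following holds with probability at least $1-\delta$.

$(*)$ For every $i$, every complete epoch of $\rho_i$ is charged with more than $2\varepsilon B$ mistakes at which $i$ dissents.

Fix $i$ and one epoch of $\rho_i$. For each of its $N$ copies, draw in advance two independent sequences of coins with probability $p$ of heads. When step 4 needs a coin for that copy, take the next one from the first sequence if $c_i(x)=c(x)$, and from the second otherwise. Heads means that the copy is fed. The example is determined before the coin is used, so this does not alter the distribution of the run.

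Call a copy *lucky* if the first $B/8$ coins of its first sequence include at least $M$ heads, and the first $\lfloor2\varepsilon B\rfloor$ coins of its second sequence are all tails. The number of heads in the former has mean $2M$ and variance at most $2M$. By Chebyshev's inequality it is less than $M$ with probability at most $2M/(M+1)^2\le1/2$. Since $1-p\ge4^{-p}$ for $p\le 1/2$, the latter condition has probability at least $4^{-2\varepsilon Bp}=2^{-64\varepsilon M}$. The copies are lucky independently, and so the probability that none is lucky is at most $\delta/(5m^2)$.

Suppose that some copy is lucky, and that the epoch is completed with at most $2\varepsilon B$ dissents of $i$. This copy is fed only examples on which it errs and which are labelled according to $c_i$. After $M$ of these it agrees with $c_i$ everywhere, by the mistake bound of $A$. Hence, among the $B$ examples charged to the epoch, it errs on at most $B/8$ where $c_i=c$, and on at most $2\varepsilon B\le B/8$ others. Its final weight is at least

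$$(3/2)^{3B/4}(1/2)^{B/4}=(27/16)^{B/4}>2^{B/6}\ge3mB\theta,$$

contrary to (1). Summing the failure probabilities over the $5m^2$ choices of index and epoch proves the claim.

Now assume $(*)$. At any moment let $T_i$ count the mistakes at which $i$ was active, and $D_i$ those at which it dissented. Since the target is $\varepsilon$-projective,

$$\sum D_i\le\varepsilon\sum T_i. \tag{2}$$

Let $E=\sum\lfloor T_i/B\rfloor$, so that $\sum T_i<(E+m)B$. If $E\ge m$, then $(*)$ gives

$$\sum D_i>2\varepsilon BE\ge\varepsilon(E+m)B\ge\varepsilon\sum T_i,$$

contrary to (2). Hence $E<m$ and $\sum T_i<2mB$. Every positive example has an active index, so $fn<2mB$. By (1) the total number of mistakes is less than $4mB$, and in particular never reaches $5mB$. □

**Corollary 4.2.** *If $A$ is efficient, $\varepsilon\le1/16$ and $\varepsilon M=O(\log n)$, then $\varepsilon$-projective disjunctions over $(C,R)$ are efficiently learnable with $O(m(M+\log(mr)))$ mistakes.* □

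When the projections are distinct we have $m\le r$, and this is Valiant's mistake bound to within a constant factor. Nothing has been assumed about the tolerance of $A$ to noise.

## 5. The limit of tolerance

We now show that the exponent $\varepsilon M$ is the right one. Each component will be a copy of an arbitrary function $f_s$ from which a few positive examples have been removed. Every prefix of $s$ removes some of them, so that the surviving examples allow $s$ to be recovered one bit at a time. This is the idea of sequential decoding. A similar search of a prefix tree is used for group testing by Cheraghchi and Nakos (2020).

**Theorem 5.1.** *Let $F$ be any indexed family, and let $\varepsilon=\varepsilon(n)$ be computable in polynomial time, with $n^{-O(1)}\le\varepsilon\le1/2$. There is a class $C$, efficiently learnable with mistake bound $M=\Theta(\ell/\varepsilon)$, such that the $\varepsilon$-projective disjunctions of $m=\lceil24n/\varepsilon\rceil$ terms over $(C,\{1\})$ embed $F$.*

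**Proof:** Let $q$ be the power of $1/2$ with $\varepsilon/(4\ell)<q\le\varepsilon/(2\ell)$, and put

$$K=2/q,\qquad L=2(nK+n+1+\lceil\log_2m\rceil).$$

The table supplies a bit $g(x,i,v)$ for each $x\in X_n$, each index $i\le m$, and each nonempty binary string $v$ of length at most $\ell$. These bits have mean $q$ and are $\max(m\ell,KL)$-wise independent. Define

$$c_{s,i}(y,x)=f_s^\sigma(y,x)\prod_{v}\big(1-g(x,i,v)\big),$$

where $v$ ranges over the $\ell$ nonempty prefixes of $s$.

For $X\subseteq X_n$, call a nonempty string *live for $(i,X)$* if $g(x,i,v)=0$ for all $x\in X$ and all its nonempty prefixes $v$, itself included. Call the table *good* if:

(a) for all $x$ and $s$, the sum of $g(x,i,v)$ over all $i$ and all nonempty prefixes $v$ of $s$ is at most $\varepsilon m$; and

(b) for all $i$ and all $X$ of size $K$, fewer than $L$ strings are live for $(i,X)$.

The sum in (a) has independent terms and mean at most $\varepsilon m/2$. By the Chernoff bound it exceeds $\varepsilon m$ with probability at most $e^{-\varepsilon m/6}\le e^{-4n}$. There are at most $4^n$ pairs $(x,s)$, so (a) fails with probability at most $2^{-n-1}$.

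If (b) fails for $(i,X)$, then some $L$ live strings form, together with the empty string, a rooted subtree of the binary tree. The number of such subtrees is at most the $(L+1)$-st Catalan number, and hence at most $4^L$. For a fixed subtree, $KL$ specified bits must all be zero, which has probability $(1-q)^{KL}\le e^{-2L}$. Since $4e^{-2}<2^{-1/2}$, condition (b) fails with probability at most

$$m\,2^{nK}\,2^{-L/2}\le2^{-n-1}.$$

Thus all but a fraction $2^{-n}$ of the tables are good. Let $C$ consist of the concepts $c_{s,i}$ for all good tables.

We have $c_{s,i}\le f_s^\sigma$ everywhere. By (a), at a positive example of $f_s^\sigma$ at most $\varepsilon m<m$ of the $c_{s,i}$ vanish. Hence

$$f_s^\sigma=c_{s,1}\vee\cdots\vee c_{s,m},$$

and this disjunction is $\varepsilon$-projective.

It remains to learn $C$. If $X$ consists of $K$ points with $c_{s,i}(\sigma,x)=1$, then $s$ is live for $(i,X)$. For each of the $m$ indices, search the binary tree from the root, extending only live strings. By (b) this takes polynomial time. It lists at most $mL$ names, including $(s,i)$. Lemma 3.1, with $b=b'=0$, gives a mistake bound of order $K+\log(mL)=\Theta(\ell/\varepsilon)$. □

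If distinct projections are preferred, one may use $m$ new variables as the projections, and take the subdomain on which they all equal $1$.

The theorem shows, without any assumption, that replacing $2^{O(\varepsilon M)}$ by $2^{o(\varepsilon M)}$ in Theorem 4.1 would make every indexed family learnable in time $2^{o(\ell)}n^{O(1)}$.

To obtain lower bounds we take $F$ to be pseudorandom. Consider polynomial time computable functions with keys and inputs of $\ell$ bits. They are *secure against size $S(\ell)$* if, for large $\ell$, no oracle circuit of that size distinguishes $f_s$, for random $s$, from a random function with advantage $1/2$. If there are one-way functions against polynomial size circuits, then some family is secure against every polynomial size (Goldreich, Goldwasser, & Micali, 1986; Håstad et al., 1999). A family is *exponentially secure* if $S(\ell)=2^{\gamma\ell}$ will do for some $\gamma>0$.

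**Corollary 5.2.**

*(i) If one-way functions exist, then for every $\alpha>0$ there is a class, efficiently learnable with mistake bound $M$, whose $\varepsilon$-projective disjunctions are not efficiently learnable for some $\varepsilon=O(M^{\alpha-1})$.*

*(ii) Suppose that an exponentially secure family exists. Let $\varepsilon$ and $\ell$ be as in Theorem 5.1, with $\ell/\log n\to\infty$. Then there is a class, efficiently learnable with mistake bound $M=\Theta(\ell/\varepsilon)$, such that any learner for its $\varepsilon$-projective disjunctions of $\lceil 24n/\varepsilon\rceil$ terms, with mistake bound $Q$ and time $\tau$ per example, has $(Q+1)\tau\ge2^{\Omega(\varepsilon M)}$.*

**Proof:** Apply Theorem 5.1 to the pseudorandom family, padded with $n-\ell$ dummy inputs. Consider a learner with parameters $Q$ and $\tau$. We may assume that $8(Q+1)\le2^\ell$, since otherwise $Q$ is already exponential in $\ell$.

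Draw $\sigma$, and present $8(Q+1)$ examples $(\sigma,x)$ that differ in their $\ell$ genuine inputs, labelled by the oracle. Allow time $\tau$ for each, and accept if there are at most $Q$ mistakes. If the oracle is $f_s$, we accept with probability at least $2/3-2^{-n}$. If it is random, the mistakes are independent fair coins, and by Hoeffding's inequality we accept with probability at most $e^{-9/4}<1/8$.

This is a distinguisher of size polynomial in $n$, $Q$ and $\tau$. Part (ii) follows because $n=2^{o(\ell)}$. For (i), take $\ell=n$ and $\varepsilon=n^{-a}$ for an integer $a\ge1/\alpha$, so that $M=\Theta(n^{a+1})$. □

Under the assumption of (ii), Corollaries 4.2 and 5.2 meet. Polynomial time is always achievable when $\varepsilon M=O(\log n)$, and is not always achievable when $\varepsilon M$ grows any faster.

For methods that use $A$ only as a subroutine, as Algorithms Y and Z do, no assumption is needed. Take $f_s(x)$ to be the value of a random oracle at $(s,x)$. A test that makes $2^{\ell/2}$ queries to this oracle asks about the secret $s$ with probability at most $2^{-\ell/2}$, so the family is exponentially secure. Each call of $A$ makes only polynomially many queries. The proof above then shows that $2^{\Omega(\varepsilon M)}$ calls or mistakes are necessary.

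## 6. Fixed combining rules

In Theorem 5.1 the dissenters are a small fraction of the components, but their number grows with $n$. It remains possible that a single dissenter is harmless, or that some quite different promise would do in place of agreement. We now settle both points for a fixed number of components.

A *rule* is a partial Boolean function $G(u;z)$, with $u\in\{0,1\}^k$, $z\in\{0,1\}^m$ and $m\ge1$. Its domain expresses a promise. The class $G(C,R)$ consists of the concepts

$$G(\rho_1,\ldots,\rho_k;\,c_1,\ldots,c_m),\qquad\rho_j\in R,\ c_i\in C,$$

each on the subdomain where it is defined. We call $G$ *projective* if, for every $u$, the function $G(u;\cdot)$ coincides on its domain with a constant, with some $z_i$, or with some $\bar z_i$. Valiant's rule is an instance. It is $\bigvee u_iz_i$, with the promise that $z_i=z_j$ whenever $u_i=u_j=1$.

**Theorem 6.1.** *Let $G$ be a fixed rule.*

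*(i) If $G$ is projective, and $C$ is efficiently learnable with $M$ mistakes, then $G(C,R)$ is efficiently learnable with $O(M+\log r)$ mistakes.*

*(ii) If $G$ is not projective, then for every indexed family $F$ there is an efficiently learnable class $C$ such that $G(C,\{0,1\})$ embeds $F$.*

For (ii) we need to divide $X_n$ into $m$ disjoint parts, depending on $s$, so that any large set that avoids even one part reveals $s$. The sets removed in Section 5 overlap, so a different construction is required. We use the codes of Parvaresh and Vardy (2005), in the form given by Guruswami, Umans and Vadhan (2009), and recall the short proof.

**Lemma 6.2 (Parvaresh and Vardy).** *Let $\mathbb F$ be a finite field of characteristic two, and let $d,h\ge2$. There are maps $P_s:\mathbb F\to\mathbb F^d$, for $s\in\{0,1\}^\ell$, with the following property. For any $H\subseteq\mathbb F\times\mathbb F^d$ with $|H|<h^d$, there are fewer than $h^d$ strings $s$ for which the graph of $P_s$ has at least $dh\ell$ points in $H$. The maps can be evaluated, and these strings listed, in time polynomial in $|\mathbb F|$, $\ell$ and $h^d$.*

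**Proof:** Regard $s$ as a polynomial of degree less than $\ell$, and fix an irreducible $\Phi$ of degree $\ell$ over $\mathbb F$. The coordinates of $P_s$ are the polynomials $s^{h^j}\bmod\Phi$ for $0\le j<d$.

By linear algebra, find a nonzero polynomial $Q$ in $d$ variables, of degree less than $h$ in each, that vanishes on the second component of every member of $H$. The univariate polynomial $Q(P_s)$ has degree less than $dh\ell$, and so is zero for every $s$ in question. Such an $s$ is therefore a root, in the field of polynomials modulo $\Phi$, of $Q(Z,Z^h,\ldots,Z^{h^{d-1}})$. This is a nonzero polynomial of degree less than $h^d$. In characteristic two, both $\Phi$ and the roots can be found deterministically in polynomial time (Shoup, 1990; Berlekamp, 1970). □

**Lemma 6.3.** *Fix $m$. There are polynomially bounded $K$ and $L$, and colorings $\chi_s:X_n\to\{1,\ldots,m\}$ computable in polynomial time from $s\in\{0,1\}^\ell$ and a table $\sigma$, such that the following holds for large $n$ and all but a fraction $2^{-n}$ of the tables. Given $\sigma$ and any $X\subseteq X_n$ of size $K$, one can list in polynomial time at most $L$ strings, including every $s$ for which $\chi_s$ omits a color on $X$.*

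The color will be read from a sum of signs, most of which behave as if they had bounded independence. This plan comes from the two-source extractors of Chattopadhyay and Zuckerman (2016) and Ben-Aroya, Doron and Ta-Shma (2017). Here the exceptional strings have to be found as well as counted.

**Proof:** There are constants $t\ge1$ and $\beta>0$ with the following property. Any finitely valued random variable whose first $t$ moments are within $\beta$ of those of the standard normal law takes a value in each interval $(i-\frac14,i+\frac14)$, for $1\le i\le m$. For otherwise some sequence of variables, all avoiding one of these intervals, would have every moment tending to the normal one. By the method of moments it would converge in distribution to the normal law, which gives that open interval positive probability. This is impossible.

Let $d=10t+2$, let $h$ be the least power of two with $h\ge n$, and let $\mathbb F$ have $w=h^5$ elements. Write $V=\mathbb F\times\mathbb F^d$, and let $T_s\subseteq V$ be the graph of $P_s$, so that $|T_s|=w$. Put

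$$J=4nw^{2t},\qquad K=J\log_2(2|V|^t),\qquad L=h^d.$$

All of these quantities, and $|V|^t$, are polynomially bounded. The table supplies $tJK$-wise independent uniform signs $\xi(x,v)$, for $x\in X_n$ and $v\in V$. Let

$$Y_s(x)=w^{-1/2}\sum_{v\in T_s}\xi(x,v),$$

and let $\chi_s(x)$ be the member of $\{1,\ldots,m\}$ nearest to $Y_s(x)$, with ties broken downwards.

Call a set $S\subseteq V$ with $1\le|S|\le t$ *biased on $X$* if the average of $\prod_{v\in S}\xi(x,v)$ over $x\in X$ exceeds $w^{-t}$ in magnitude. Call the table *good* if no $X$ of size $K$ has $J$ pairwise disjoint biased sets.

To see that most tables are good, fix $X$, a sequence of $J$ disjoint sets, and a sign for the bias of each. The $JK$ signed products are independent uniform signs. By Hoeffding's inequality their sum exceeds $w^{-t}JK$ with probability at most $\exp(-w^{-2t}JK/2)=e^{-2nK}$. The number of choices is at most $2^{nK}(2|V|^t)^J\le4^{nK}$. Hence the table fails to be good with probability at most $(4e^{-2})^{nK}\le2^{-n}$.

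Given a good table and $X$, find greedily a maximal collection of pairwise disjoint biased sets, and let $H$ be their union. For $n>4t$,

$$|H|<tJ=4tn\,h^{10t}<h^d.$$

Output the list that Lemma 6.2 provides for $H$.

Suppose that $s$ is not listed, so that $|T_s\cap H|<dh\ell\le dh^2$. Let $T'=T_s\setminus H$, and let $Y'(x)=w^{-1/2}\sum_{v\in T'}\xi(x,v)$. For large $n$ and every $x$,

$$|Y_s(x)-Y'(x)|<dh^2/h^{5/2}\le1/4. \tag{3}$$

By maximality, no subset of $T'$ is biased on $X$. Take $x$ uniformly from $X$, and expand the $j$-th power of $Y'(x)$, where $j\le t$. There are at most $w^j$ products, each with coefficient $w^{-j/2}$. A product in which every sign occurs an even number of times has mean $1$. Every other product has mean at most $w^{-t}$ in magnitude.

The $j$-th moment of $Y'$ is therefore within $w^{-t/2}$ of what it would be for independent signs. Since $1-dh^{-3}\le|T'|/w\le1$, the latter moment tends to the normal one as $n$ grows, uniformly in $s$ and $X$. For large $n$, then, $Y'$ takes a value on $X$ in each interval $(i-\frac14,i+\frac14)$. By (3), $\chi_s$ takes every color on $X$. □

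**Proof of Theorem 6.1:** For (i), let $C'$ consist of the members of $C$, their negations and the two constants. It is learnable with $O(M)$ mistakes by trying these cases in turn. Let $R'$ consist of the conjunctions of $k$ members of $R$ or their negations, so that $|R'|\le(2r)^k$. The $2^k$ values of $u$ define mutually exclusive projections in $R'$, and on each of them the target agrees with a member of $C'$. The target is thus a projective disjunction over $(C',R')$, and Theorem 4.1 applies with $\varepsilon=0$.

For (ii), choose $u$ such that $G(u;\cdot)$ is neither a constant nor a literal on its domain, and let the projections be the constants $u_1,\ldots,u_k$. No single $z_i$ determines $G(u;z)$. Hence for each $i$ there are vectors $z^{i,0}$ and $z^{i,1}$ in this domain with

$$G(u;z^{i,0})=0,\qquad G(u;z^{i,1})=1,\qquad z^{i,0}_i=z^{i,1}_i. \tag{4}$$

For a good table of Lemma 6.3, and any $s$, define $m$ concepts simultaneously by

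$$\big(c_1(y,x),\ldots,c_m(y,x)\big)=\begin{cases}z^{\chi_s(x),\,f_s(x)}&\text{if } y=\sigma,\\ z^{1,0}&\text{otherwise.}\end{cases}$$

The promise holds everywhere, and $G(u;c_1,\ldots,c_m)=f_s^\sigma$. Let $C$ consist of all the concepts so obtained, with $c_i$ named by $(s,i)$.

By (4), $c_i(\sigma,x)=z_i^{i,0}$ whenever $\chi_s(x)=i$, whatever the value of $f_s(x)$. Therefore any $K$ points with $c_i(\sigma,x)\ne z_i^{i,0}$ omit the color $i$. From them Lemma 6.3 yields at most $mL$ names, including $(s,i)$. Lemma 3.1 now applies with $b=z_i^{1,0}$ and $b'=z_i^{i,0}$. □

**Corollary 6.4.** *Suppose that one-way functions exist. Then a rule preserves efficient learnability for all classes if and only if it is projective. In particular, for every fixed $m\ge2$ there is an efficiently learnable class whose $m$-term disjunctions are not efficiently learnable, even when all $m$ terms are always active and at most one dissents at any example.*

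**Proof:** The first statement follows from Theorem 6.1 and the distinguisher of Corollary 5.2. For the second, let $G$ be the disjunction of $z_1,\ldots,z_m$, restricted to the zero vector and the vectors with at most one zero. For each $i$, the zero vector and the vector whose only zero is in position $i$ agree in that position and have different values. Hence $G$ is not projective. □

## 7. Conclusion

The agreement condition of projection learning might have been taken for a convenience of one algorithm. For arbitrary learnable components it is close to being necessary. With a fixed number of components, no rule outside the projective ones preserves efficient learnability unless all circuits are learnable. With many components some dissent can be absorbed. It costs almost nothing in mistakes, but costs a factor exponential in $\varepsilon M$ in computation.

The hard classes were built for the purpose, and they set limits only on general methods of composition. They do not show that nearly projective DNF is hard, and components such as conjunctions or linear threshold functions may tolerate more. Two further questions remain open. We do not know whether Algorithm Z can be made deterministic with the same exponent. Also, the degree of the polynomials in Lemma 6.3 grows with $m$, so the case of exactly one dissenter among polynomially many components is not fully settled.
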